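# LEARNING BOOLEAN COMBINATIONS OF INTEGER LATTICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helmbold, Sloan, and Warmuth showed that integer lattices of $\mathbf Z^k$, and nested differences of them, can be learned efficiently on-line. It is shown here that no other Boolean combination of lattices can be, provided that, for some $\gamma>1/2$, the learning with errors problem in dimension $d$ cannot be solved in time $2^{d^\gamma}$. The central case is the union of two lattices. Under this assumption it is hard to learn, with hypotheses of any form, even when the instances are 0–1 vectors and each lattice is defined by one congruence modulo 30. The reduction uses the $p$-adic Thue–Siegel–Roth theorem.

The difficulty requires more than one prime. Without any assumption, every Boolean combination of a fixed number of lattice cosets whose indices are powers of one unknown prime is efficiently learnable. The mistake bound depends on neither the prime nor the indices.

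**Key words.** lattices, concept learning, nested differences, learning with errors

**AMS subject classifications.** 68Q32, 68Q17, 11J61

## 1. Introduction.

An integer lattice is a subgroup of $\mathbf Z^k$. Helmbold, Sloan, and Warmuth [11] gave an efficient algorithm that learns a hidden lattice with at most $k+\lfloor k\log(n\sqrt k)\rfloor$ mistakes, where $n$ bounds the components of the instances in absolute value. (Logarithms are to base two.) They extended it to the nested differences
$$\Lambda_1-(\Lambda_2-(\cdots-\Lambda_t)\cdots).$$
Thus the complement of a lattice, and the intersection and difference of two lattices, are efficiently learnable. The union of two lattices is missing from this list.

In this paper we show that the list cannot be extended if the learning with errors problem (LWE) in dimension $d$ has no $2^{d^\gamma}$ time algorithm, for some $\gamma>1/2$. Under this assumption no polynomial time algorithm learns the concepts
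$$\sum_{j\in I_0}x_j\equiv0\pmod{30}\qquad\text{or}\qquad\sum_{j\in I_1}x_j\equiv0\pmod{30},\tag{1}$$
where $x\in\{0,1\}^k$ and $I_0,I_1$ are hidden disjoint sets (Theorem 4.1). It follows, under the same assumption, that a fixed Boolean function of lattices is efficiently learnable if and only if it is a nested difference of their intersections (Theorem 5.2). The obstacle is purely computational. There are at most $3^k$ concepts of the form (1), so the halving algorithm makes at most $k\log3$ mistakes.

We also locate the source of the difficulty. If all indices are powers of one prime, then the algorithm of [11], run on monomials of bounded degree, learns every Boolean combination of a fixed number of cosets (Theorem 6.1). The prime and its exponents may be arbitrarily large.

Several earlier results bear on unions. Pitt and Warmuth [15] proved hardness for counter languages, but only when the hypothesis must be a small automaton. Daniely and Vardi [8] showed that DNF formulas with any unbounded number of terms are hard to learn if local pseudorandom generators with polynomial stretch exist. A term is a linear equation in $(1,x)$, so their result covers unions of an unbounded number of lattices. It cannot reach a fixed number, since DNF formulas with a fixed number of terms are learnable.

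The closest earlier work is that of Boneh, Ishai, Passelègue, Sahai, and Wu [3], who conjectured that certain functions mixing the moduli 2 and 3 are pseudorandom. One of these functions can be written as a union of two lattices (§6.2), so its conjectured security would also make unions hard. That conjecture, however, assumes hardness for a special case of the class itself. Chen, Ji, and Li [7] based a related problem on LWE for certain large moduli and left constant moduli open. We know of no published reduction from a standard assumption to the learning of a union of two lattices.

## 2. Methods and outline.

An on-line algorithm receives instances one at a time, predicts whether each belongs to the target concept, and is then told the answer. We call it *efficient* if its number of mistakes and its time per trial are polynomial in $k$ and $\log(2n)$ on instances from $\{-n,\dots,n\}^k$. Our lower bounds apply to a weaker kind of learner.

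DEFINITION. A *$T$-predictor* for a concept class on $\{0,1\}^k$ is a probabilistic algorithm with the following property for all large $k$, all targets in the class, and all distributions. Given access to independent labeled examples and one further independent instance, it runs for at most $T(k)$ steps and labels that instance correctly with probability at least $1/2+1/T(k)$.

A polynomial time PAC algorithm gives a $T$-predictor with $T$ polynomial. So does an efficient on-line algorithm. Indeed, if it makes at most $M$ mistakes, then its prediction on a trial chosen uniformly from the first $4M$ is wrong with probability at most $1/4$.

**2.1. Lattices and nested differences.** Put $B(k,n)=k+\lfloor k\log(n\sqrt k)\rfloor$. We use two results from [11].

THEOREM 2.1 ([11, Thm. 5.1]). *If $x_1,\dots,x_t\in\{-n,\dots,n\}^k$ and no $x_j$ lies in the lattice generated by its predecessors, then $t\le B(k,n)$.*

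THEOREM 2.2 ([11, §7], [10]). *Nested differences of $t$ lattices can be learned on-line with $O(tB(k,n))$ mistakes, in time per trial polynomial in $t$, $k$, and $\log(2n)$. The algorithm need not know $t$ or $n$.*

**2.2. The assumption.** Let $\mathbf T=\mathbf R/\mathbf Z$, and let $\|\theta\|$ be the distance from $\theta$ to $0$ in $\mathbf T$. For a dimension $d$, let $Q$ be the least prime with $Q\ge d^2$.

DEFINITION. An *LWE sample* with secret $z\in\{0,\dots,Q-1\}^d$ is a pair $(a,b)$, where $a$ is uniform in $\{0,\dots,Q-1\}^d$ and
$$b=\langle a,z\rangle/Q+e\pmod 1.$$
Here $e$ is an independent normal variable with mean $0$ and standard deviation $1/d$. In a *null sample*, $b$ is instead uniform in $[0,1)$ and independent of $a$.

ASSUMPTION LWE$(\gamma)$. No probabilistic algorithm does the following for all large $d$: given access to independent samples, it runs in time $2^{d^\gamma}$, accepts LWE samples with probability at least $2/3$ for every secret, and accepts null samples with probability at most $1/3$.

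Our reduction reads only the integer $\lfloor120b\rfloor$, so real numbers cause no difficulty. Regev [16] introduced LWE and gave a quantum reduction to it from worst case lattice problems. We know of no algorithm refuting LWE$(\gamma)$ for any $\gamma<1$. Subexponential hardness of LWE is used for other learning problems in [17], [18].

**2.3. The idea of the reduction.** From two samples we produce three points of $\mathbf T$ that depend on the secret. For a positive example they lie close together. For a negative example they are almost equally spaced. Cover $\mathbf T$ by two slightly enlarged half circles. The example is positive exactly when one of them contains all three points.

The $i$th point is determined by a linear form modulo a small power of a prime $p_i$. Its membership in an arc is therefore a polynomial condition of low degree modulo $p_i$. By the Chinese remainder theorem, each half circle gives one linear congruence on the monomials in the bits of the secret. These congruences define the two lattices.

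Several ingredients are borrowed. Obtaining hard concepts from decryption functions is due to Kearns and Valiant [12], and was carried out for LWE by Klivans and Sherstov [13]. Expanding the secret in binary and rounding the coefficients is the modulus switching technique of [5], [4]. Splitting a function among several primes to lower its degree is due to Barrington, Beigel, and Rudich [2]. Passing to subexponentially many monomials occurs in Tiegel's work [17]. What we add is the use of three points, and the Diophantine estimate that allows them to be correlated while the moduli stay small.

**2.4. Outline of the paper.** Section 3 proves the Diophantine estimate, and §4 gives the reduction. In §5 we classify the Boolean combinations. Section 6 treats the cases of one and two primes and gives applications to automata.

## 3. A fine lattice in the plane.

Fix distinct primes $p_1,p_2,p_3$, and let $m=p_1p_2p_3$. For a nonzero integer $x$, let $[x]$ be the largest divisor of $x$ composed of these primes. The following consequence of the $p$-adic Thue–Siegel–Roth theorem is [6, Thm. 2.4(i)], applied to the binary form $XY(X+Y)$.

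THEOREM 3.1. *For every $\epsilon>0$ there is a constant $C$ such that all coprime integers $x,y$ with $xy(x+y)\ne0$ satisfy*
$$[xy(x+y)]\le C\max(|x|,|y|)^{2+\epsilon}.$$

For an integer $q\ge2$, let $q_i$ be the least power of $p_i$ that is at least $q$. Thus $q\le q_i<mq$. Define
$$\Gamma=\left\{\left(\frac{u_1}{q_1}-\frac{u_3}{q_3},\ \frac{u_2}{q_2}-\frac{u_3}{q_3}\right):u_1,u_2,u_3\in\mathbf Z\right\}.$$
This lattice obviously contains two independent vectors of length at most $1/q$. We need much shorter ones.

LEMMA 3.2. *As $q\to\infty$, the lattice $\Gamma$ has a basis $v_1,v_2$ whose vectors have length at most $\rho=q^{-3/2+o(1)}$. It can be found in time polynomial in $q$.*

*Proof.* The dual lattice is
$$\Gamma^*=\{(x,y)\in\mathbf Z^2:\ q_1\mid x,\ \ q_2\mid y,\ \ q_3\mid x+y\}.$$
Let $(x,y)$ be a nonzero member, and put $W=\max(|x|,|y|)$. If one of $x$, $y$, $x+y$ vanishes, then $W$ is divisible by two of the $q_i$, so $W\ge q^2$.

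Otherwise write $(x,y)=g(x_0,y_0)$ with $g=\gcd(x,y)$. Each $q_i$ divides $gx_0y_0(x_0+y_0)$, and the $q_i$ are pairwise coprime. Hence, for every $\epsilon>0$,
$$q^3\le q_1q_2q_3\le g\,[x_0y_0(x_0+y_0)]\le gC(W/g)^{2+\epsilon}\le CW^{2+\epsilon}.$$
Thus every nonzero vector of $\Gamma^*$ has length at least $q^{3/2-o(1)}$.

Gauss's reduction algorithm finds a basis $v_1^*,v_2^*$ of $\Gamma^*$ whose angle $\vartheta$ is between $60^\circ$ and $120^\circ$. The dual basis $v_1,v_2$ of $\Gamma$ satisfies $|v_i|=1/(|v_i^*|\sin\vartheta)\le q^{-3/2+o(1)}$. □

*Remark.* The constant $C$ is ineffective. The reduction does not use its value, which affects only how large the dimension must be.

## 4. Lower bound on learning unions of two lattices.

For $I\subseteq\{1,\dots,k\}$, let
$$\Lambda(I)=\Big\{x\in\mathbf Z^k:\sum_{j\in I}x_j\equiv0\pmod m\Big\}.$$
Let $\mathcal U_m$ be the class of concepts $\Lambda(I_0)\cup\Lambda(I_1)$, with $I_0\cap I_1=\emptyset$, restricted to $\{0,1\}^k$.

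THEOREM 4.1. *Let $m$ be a product of three distinct primes. Assume* LWE$(\gamma)$, *where $1/2<\gamma<1$, and let*
$$1<c<\frac{3\gamma}{1+\gamma}.$$
*Then $\mathcal U_m$ has no $2^{(\log k)^c}$-predictor. This remains true if the predictor need only succeed on distributions that give weight zero to $\Lambda(I_0)\cap\Lambda(I_1)$.*

The range for $c$ is nonempty because $\gamma>1/2$. In particular, the theorem excludes efficient on-line algorithms and polynomial time PAC algorithms. We prove three lemmas and then assemble the reduction.

**4.1. Three points on a circle.** Let $N=d\lceil\log Q\rceil$, and let $s\in\{0,1\}^N$ list the binary digits of the components of the secret $z$. For a sample $(a,b)$, let $\tilde a\in\mathbf Q^N$ have the entry $2^\ell a_j/Q$ at the position of the digit of $z_j$ of weight $2^\ell$. Then
$$\langle\tilde a,s\rangle=\langle a,z\rangle/Q.$$
Procedure R, shown in Fig. 1, runs in time polynomial in $d$ and $q$. It does not use the secret.

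> **Procedure R.** The input is two samples $(a^{(1)},b_1)$, $(a^{(2)},b_2)$ and a bit $\mu$.
>
> 1. For $j=1,\dots,N$, express $y_j=(\tilde a^{(1)}_j,\tilde a^{(2)}_j)$ in the basis $v_1,v_2$. Independently round each of its two coefficients up with probability equal to its fractional part, and down otherwise. Call the resulting point $y_j'\in\Gamma$.
> 2. Find integers $u_{1j},u_{2j},u_{3j}$ such that
> $$y_j'=\left(\frac{u_{1j}}{q_1}-\frac{u_{3j}}{q_3},\ \frac{u_{2j}}{q_2}-\frac{u_{3j}}{q_3}\right).$$
> It suffices to try $0\le u_{3j}<q_3$.
> 3. For $i=1,2$, put $\sigma_i=\mu i/3-\lfloor120b_i\rfloor/120\pmod1$. Put $\sigma_3=0$.
> 4. Output $u_i=(u_{i1},\dots,u_{iN})$ and $\sigma_i$ for $i=1,2,3$.

FIG. 1. *Converting two samples into three linear forms.*

The output and the secret together determine the three points
$$\theta_i=\langle u_i,s\rangle/q_i+\sigma_i\in\mathbf T.$$
Call a run of the procedure *good* if
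$$\|\theta_i-\theta_3-\mu i/3\|\le1/40\qquad(i=1,2).$$

LEMMA 4.2. *On null samples, the distribution of the output does not depend on $\mu$. On LWE samples, a run is good except with probability at most*
$$\eta=4\exp\left(-\frac{d^2}{28800}\right)+4\exp\left(-\frac1{115200\,N\rho^2}\right).$$

*Proof.* On null samples the numbers $\lfloor120b_i\rfloor/120$ are uniform in $\frac1{120}\mathbf Z/\mathbf Z$. They are independent of each other and of $u_1,u_2,u_3$. A shift by $\mu i/3$ preserves this distribution.

On LWE samples with errors $e_1,e_2$, we have, modulo 1,
$$\theta_i-\theta_3-\frac{\mu i}3=\sum_{j=1}^Ns_j(y_j'-y_j)_i-e_i+\left(b_i-\frac{\lfloor120b_i\rfloor}{120}\right).$$
The last term lies in $[0,1/120)$. The probability that $|e_i|>1/120$ is at most $2\exp(-d^2/28800)$.

Given $a^{(1)}$ and $a^{(2)}$, the terms of the sum are independent, have mean zero, and lie in $[-2\rho,2\rho]$. By Hoeffding's inequality, the sum exceeds $1/120$ in absolute value with probability at most $2\exp(-1/(120^2\cdot8N\rho^2))$. Adding these probabilities over $i=1,2$ proves the lemma. □

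Let $H_0=[0,1/2)$ and $H_1=[1/2,1)$. Let $\hat H_h$ be the closed arc obtained by extending $H_h$ by $1/40$ at each end.

DEFINITION. The three points *fit side $h$* if $\theta_3\in H_h$ and $\theta_1,\theta_2\in\hat H_h$.

LEMMA 4.3. *In a good run, the points fit exactly one side if $\mu=0$, and neither side if $\mu=1$.*

*Proof.* The point $\theta_3$ lies in exactly one $H_h$. If $\mu=0$, the other two points are within $1/40$ of it, and so lie in $\hat H_h$.

If $\mu=1$, the points cut the circle into three arcs of length at most $1/3+1/20=23/60$. The complement of each $\hat H_h$ is an open arc of length $27/60$. It therefore contains one of the points. □

*Remark.* Two points would not suffice. Suppose that two products $P_0\times P_0'$ and $P_1\times P_1'$ cover all pairs of points of $\mathbf T$ within some fixed positive distance of each other. We claim that, for every $\alpha$, they also cover a pair $(\theta,\theta+\alpha)$. Both $P_0\cup P_1$ and $P_0'\cup P_1'$ equal $\mathbf T$, so the claim is clear if $P_0\cap P_1$ or $P_0'\cap P_1'$ is nonempty. Otherwise $P_h=P_h'$, and nearby points lie in the same $P_h$. Since the circle is connected, one product is all of $\mathbf T^2$.

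**4.2. From arcs to congruences.** Identify $s\in\{0,1\}^N$ with the set of positions where it equals 1. For $u\in\mathbf Z^N$, a function $g:\mathbf Z\to\mathbf Z$, and $J\subseteq\{1,\dots,N\}$, put
$$\Delta(g,u,J)=\sum_{J'\subseteq J}(-1)^{|J|-|J'|}\,g\Big(\sum_{j\in J'}u_j\Big).$$
Möbius inversion gives
$$g(\langle u,s\rangle)=\sum_{J\subseteq s}\Delta(g,u,J).\tag{2}$$
The next lemma is a standard fact of the kind used in [2].

LEMMA 4.4. *If $g$ has period $p^e$, where $p$ is prime, and $|J|\ge p^e$, then $p$ divides $\Delta(g,u,J)$.*

*Proof.* By periodicity we may assume that every $u_j$ is nonnegative. Let $E$ be the shift operator, $(Eg)(v)=g(v+1)$. Then $\Delta(g,u,J)$ is the value at $0$ of $\prod_{j\in J}(E^{u_j}-1)g$. Each factor is divisible by $E-1$ in $\mathbf Z[E]$, so the product is divisible by $(E-1)^{p^e}$. Modulo $p$, this last operator equals $E^{p^e}-1$, which annihilates $g$. □

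We now turn an output of Procedure R into a 0–1 vector. For $h\in\{0,1\}$ and $i\in\{1,2\}$, let $g_{hi}(v)$ be $0$ if $v/q_i+\sigma_i\in\hat H_h$, and $1$ otherwise. Define $g_{h3}$ in the same way, using $H_h$. Each $g_{hi}$ has period $q_i$.

Let $D=\max_i q_i$. The coordinates of the vector are the triples $(h,J,\ell)$ with
$$h\in\{0,1\},\qquad J\subseteq\{1,\dots,N\},\quad|J|<D,\qquad1\le\ell\le m.$$
Their number $k$ satisfies
$$N\le k\le2m(N+1)^D.\tag{3}$$
Let $X_{hJ}\in\{0,\dots,m-1\}$ be the residue modulo $m$ of
$$\sum_{i=1}^3\frac m{p_i}\,\Delta(g_{hi},u_i,J).$$
Define $x\in\{0,1\}^k$ by setting $x_{(h,J,\ell)}=1$ exactly when $\ell\le X_{hJ}$. The vector $x$ is computed without the secret, in time polynomial in $k$, $2^D$, and $d$.

The target depends only on the secret. It is given by the disjoint sets
$$I_h=\{(h,J,\ell):J\subseteq s\}\qquad(h=0,1).$$
By (2) and Lemma 4.4,
$$\sum_{j\in I_h}x_j=\sum_{J\subseteq s,\ |J|<D}X_{hJ}\equiv\sum_{i=1}^3\frac m{p_i}\,g_{hi}(\langle u_i,s\rangle)\pmod m.$$
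Modulo $p_i$, only the $i$th term on the right survives, and $m/p_i$ is invertible. The right side thus vanishes modulo $m$ exactly when all three values $g_{hi}(\langle u_i,s\rangle)$ are zero. In other words,
$$x\in\Lambda(I_h)\iff\text{the three points fit side }h.\tag{4}$$

**4.3. The reduction.**

*Proof of Theorem* 4.1. Suppose that the predictor exists. Since $c<3\gamma/(1+\gamma)$, there are rationals $\beta,\delta$ with
$$\frac{1+\gamma}3<\beta\qquad\text{and}\qquad c\beta<\delta<\gamma.$$
Put $q=\lceil d^\beta\rceil$ and $T=2^{\lceil d^\delta\rceil}$. All estimates below are for large $d$.

By (3), $k\to\infty$ and $\log k\le d^{\beta+o(1)}$. The predictor therefore runs for at most $T$ steps and succeeds with probability at least $1/2+1/T$. By Lemma 3.2,
$$N\rho^2\le d^{1-3\beta+o(1)}.$$
Since $3\beta-1>\gamma$, the bound in Lemma 4.2 satisfies $\eta\le2^{-d^\gamma}$.

To generate an example, draw two fresh samples and a uniform bit $\mu$. Run Procedure R and form $x$. Label it "+" if $\mu=0$ and "−" if $\mu=1$. In one *experiment*, we generate $T+1$ examples, hide the last label, and ask the predictor for it. If the predictor has not answered after $T$ steps, we take its answer to be "−".

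Suppose that the samples are null. By Lemma 4.2, the hidden label is independent of everything the predictor sees. The experiment succeeds with probability exactly $1/2$.

Suppose instead that they are LWE samples with secret $z$. Condition on all $T+1$ runs being good. The examples remain independent and identically distributed. By (4) and Lemma 4.3, they are labeled according to $\Lambda(I_0)\cup\Lambda(I_1)$, and they avoid $\Lambda(I_0)\cap\Lambda(I_1)$. The guarantee of the predictor applies to this distribution. Without the conditioning, the experiment thus succeeds with probability at least
$$\frac12+\frac1T-(T+1)\eta\ge\frac12+\frac3{4T}.$$

Perform $100T^2$ independent experiments, and accept if the fraction of successes exceeds $1/2+1/(2T)$. By Hoeffding's inequality, this test errs with probability less than $1/3$ in either case. Its running time is
$$T^{O(1)}2^{d^{\beta+o(1)}}\le2^{d^\gamma},$$
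because $\beta<\delta<\gamma$. This contradicts LWE$(\gamma)$. □

## 5. Nested differences.

Let $f$ be a function from the subsets of $\{1,\dots,r\}$ to $\{0,1\}$. Lattices $\Lambda_1,\dots,\Lambda_r$ of $\mathbf Z^k$ define the concept
$$\{x:f(\{i:x\in\Lambda_i\})=1\}.$$
Let $f(\mathcal L^k)$ be the class of all such concepts.

DEFINITION. The function $f$ is *nested* if there is a chain $R_1\subsetneq\cdots\subsetneq R_t$ of subsets of $\{1,\dots,r\}$, with $t\ge0$, such that $f(S)=1$ exactly when an odd number of the $R_j$ are contained in $S$.

If $f$ is nested, the concept is the nested difference of the lattices $\bigcap_{i\in R_j}\Lambda_i$, where an empty intersection means $\mathbf Z^k$. Its depth is at most $r+1$.

The following lemma belongs to the theory of double Horn functions [9]. We include its short proof.

LEMMA 5.1. *If $f$ is not nested, there are sets $S_0,S_1$ with $f(S_0)=f(S_1)\ne f(S_0\cap S_1)$.*

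*Proof.* Suppose that there are no such sets. Then $f^{-1}(0)$ and $f^{-1}(1)$ are both closed under intersection. Put $R_0=\emptyset$. For $j\ge1$, let $R_j$ be the intersection of all $S\supseteq R_{j-1}$ with $f(S)\equiv j\pmod2$, and stop when there is no such $S$. For $j\ge1$ we have $f(R_j)\equiv j$, so the sets $R_1,R_2,\dots$ increase strictly.

Given $S$, let $j\ge0$ be largest with $R_j\subseteq S$. If $f(S)\equiv j+1$, then $R_{j+1}$ exists and is contained in $S$, a contradiction. Thus $f(S)\equiv j$, and $f$ is nested. □

THEOREM 5.2. *Assume* LWE$(\gamma)$ *for some $\gamma$ with $1/2<\gamma<1$. For every fixed $f$, the class $f(\mathcal L^k)$ is efficiently learnable if and only if $f$ is nested. If $f$ is not nested, the class has no $2^{(\log k)^c}$-predictor for $1<c<3\gamma/(1+\gamma)$, even when all lattices contain $30\mathbf Z^k$.*

*Proof.* Theorem 2.2 handles nested functions. Otherwise take $S_0,S_1$ from Lemma 5.1. Given a target in $\mathcal U_{30}$, define
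$$\Lambda_i=\begin{cases}\mathbf Z^k&\text{if }i\in S_0\cap S_1,\\ \Lambda(I_0)&\text{if }i\in S_0-S_1,\\ \Lambda(I_1)&\text{if }i\in S_1-S_0,\\ \Lambda(I_0)\cap\Lambda(I_1)&\text{otherwise.}\end{cases}$$
Let $x\notin\Lambda(I_0)\cap\Lambda(I_1)$. The set $\{i:x\in\Lambda_i\}$ equals $S_h$ if $x\in\Lambda(I_h)$, and equals $S_0\cap S_1$ if $x$ lies in neither lattice. On these instances the concept defined by $f$ is therefore the union if $f(S_0)=1$, and its complement if $f(S_0)=0$. A predictor for $f(\mathcal L^k)$, with labels exchanged if necessary, would contradict Theorem 4.1. □

For two lattices, the hard combinations are the union, the symmetric difference, and their complements.

## 6. Generalizations and applications.

**6.1. One prime.** Over a field, a union of two subspaces is the zero set of some products of linear forms. It can therefore be learned by linearization (compare [1]). Modulo $p^e$, a product may vanish although neither factor does. Nested differences overcome this problem.

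Call a lattice $\Lambda$ *$p$-primary* if the torsion subgroup of $\mathbf Z^k/\Lambda$ is a $p$-group. This includes every lattice whose index is a power of $p$. Let $\phi(x)\in\mathbf Z^K$ list the monomials in $x$ of degree at most $r^2$, including the constant $1$. Thus $K=\binom{k+r^2}{r^2}$.

THEOREM 6.1. *Let the target be any Boolean combination of $r$ cosets of $p$-primary lattices, for one prime $p$. On instances from $\{-n,\dots,n\}^k$, the algorithm of Theorem* 2.2*, run on the vectors $\phi(x)$, makes $O(B(K,n^{r^2})^2)$ mistakes. For fixed $r$ it is efficient. It need not know $p$ or the Boolean function.*

The proof rests on the next lemma, which adapts the isolation argument of Mulmuley, Vazirani, and Vazirani [14].

LEMMA 6.2. *Let $Y\subseteq\mathbf Z^k$ be finite and nonempty. Let $Y^+$ and $Y^-$ be its positive and negative points for such a target. Then $\phi(Y^+)$ and $\phi(Y^-)$ generate different lattices.*

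*Proof.* Suppose that they generate the same lattice. Since $\phi$ never vanishes, both sets are nonempty.

Let the cosets be $c_i+\Lambda_i$. No nonzero element of $\mathbf Z^k/\Lambda_i$ is divisible by every power of $p$. Replacing $\Lambda_i$ by $\Lambda_i+p^e\mathbf Z^k$, for large $e$, therefore changes no membership on $Y$. We may thus assume that $\Lambda_i$ has a square basis matrix $A_i$ whose determinant is, up to sign, a power of $p$. Put
$$\psi_i(x)=\big(1,\ A_i^{-1}(x-c_i)\big).$$
Let $p^{\nu_i(x)}$ be the least common denominator of the entries of $\psi_i(x)$. Then $x\in c_i+\Lambda_i$ exactly when $\nu_i(x)=0$.

For $w\in\{0,\dots,r\}^r$, consider
$$\Psi_w(x)=\psi_1(x)^{\otimes w_1}\otimes\cdots\otimes\psi_r(x)^{\otimes w_r}.$$
The least $p$-adic valuation of an entry is additive under tensor products. Hence the least common denominator of $\Psi_w(x)$ is $p^{\langle w,\nu(x)\rangle}$. Also, the entries of $\Psi_w$ are polynomials of degree at most $r^2$, so $\Psi_w(x)$ is a rational linear function of $\phi(x)$. Taking integer combinations does not enlarge a common denominator. Our supposition therefore gives
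$$\max_{x\in Y^+}\langle w,\nu(x)\rangle=\max_{x\in Y^-}\langle w,\nu(x)\rangle\qquad\text{for every }w.\tag{5}$$

Call $w$ *ambiguous at $i$* if the maximizers of $\langle w,\nu(x)\rangle$ over $Y$ include a point with $\nu_i=0$ and a point with $\nu_i>0$. Fix all components of $w$ except $w_i$. The maximum over points with $\nu_i=0$ is constant in $w_i$, while the maximum over points with $\nu_i>0$ is strictly increasing. Thus at most one of the $r+1$ values of $w_i$ is ambiguous at $i$. (If either kind of point is absent, none is.)

It follows that at most a fraction $r/(r+1)$ of all $w$ are ambiguous at some $i$. Choose a $w$ that is not. All its maximizers lie in the same cosets, and so have the same label. This contradicts (5). □

*Proof of Theorem* 6.1. Let $Y_0=\{-n,\dots,n\}^k$. For $j\ge1$, let $P_j$ consist of the positive points of $Y_{j-1}$ if $j$ is odd, and of its negative points if $j$ is even. Let $M_j$ be the lattice generated by $\phi(P_j)$, and put
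$$Y_j=\{x\in Y_{j-1}:\phi(x)\in M_j\}.$$
Then $Y_j=P_j\cup P_{j+1}$ and $M_{j+1}\subseteq M_j$.

If $P_j$ is nonempty, Lemma 6.2 applied to $Y_j$ shows that this inclusion is strict. Hence some $x_j\in P_j$ has $\phi(x_j)\notin M_{j+1}$. Whenever $P_1,\dots,P_j$ are nonempty, Theorem 2.1 applies to the sequence $\phi(x_j),\dots,\phi(x_1)$. Thus $P_{t+1}$ is empty for some $t\le B(K,n^{r^2})$.

Given $x\in Y_0$, let $j\le t$ be largest with $x\in Y_j$. Then $x\notin P_{j+1}$, so $x$ is positive exactly when $j$ is odd. Equivalently, $x$ is positive exactly when
$$\phi(x)\in M_1-(M_2-(\cdots-M_t)\cdots).$$
Theorem 2.2 completes the proof. □

**6.2. Two primes.** This method fails as soon as two primes are present. Take the target $\{0,1\}+6\mathbf Z$, and let $\phi$ list the monomials up to any degree. The positive set $\{0,1\}+6\mathbf Z$ and the negative set $\{3,4\}+6\mathbf Z$ have the same residues modulo every prime power. A lattice $M\subseteq\mathbf Z^K$ is the intersection of the lattices $M+p^e\mathbf Z^K$ over all prime powers $p^e$. The images of the two sets under $\phi$ therefore generate the same lattice. Each successive member of a nested difference separating them would have to contain this lattice, which is impossible.

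We do not know whether LWE makes unions of two lattices hard when only two primes occur. The conjecture of [3] for its alternative weak pseudorandom function does. That function tests whether $v=\langle w,x\rangle$ is $0$, $1$, or $2$ modulo $6$, where $w$ is the key. This happens exactly when
$$v-1\equiv0\pmod6\qquad\text{or}\qquad v^2-2v\equiv0\pmod6,$$
and each congruence is linear in the monomials of $x$ of degree at most two.

**6.3. Commutative regular languages.** A *$G$-automaton* has a finite abelian group $G$ as its set of states. It starts at $0$, and each letter adds a fixed element of $G$. When there is one final state, its language is efficiently learnable by the coset algorithm of [11, §§6.3, 6.5]. Here $k$ is the size of the alphabet, and words are given by their letter counts.

COROLLARY 6.3.

1. *Assume* LWE$(\gamma)$ *for some $\gamma>1/2$. Then unions of two languages, each accepted by a $(\mathbf Z/30\mathbf Z)$-automaton whose only final state is the start state, are not efficiently learnable.*
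2. *For fixed $r$, the languages of $G$-automata with at most $r$ final states, where $|G|$ is a prime power, are efficiently learnable. The mistake bound does not depend on $G$.*

*Proof.* For part 1, let the letters in $I$ add $1$ and the other letters add $0$. The automaton accepts exactly the words whose letter counts lie in $\Lambda(I)$. Now apply Theorem 4.1.

For part 2, the letters define a homomorphism $\mathbf Z^k\to G$ whose kernel has prime power index. The accepted letter counts are the nonnegative points of at most $r$ cosets of this kernel. Now apply Theorem 6.1. □

## 7. Conclusions.

If LWE$(\gamma)$ holds for some $\gamma>1/2$, then the nested differences of [11] are exactly the fixed Boolean combinations of integer lattices that can be learned efficiently. Two congruences modulo 30 already give a hard union, whereas powers of one prime, however large, do not.

Our lower bound is quasipolynomial, and it is natural to ask whether it can be raised to $2^{k^{\Omega(1)}}$. We also leave open whether LWE implies hardness for unions of two lattices modulo 6, or for unions of two cosets of a single lattice.
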